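# The Switching Rule: Minimax and Bayes Optimal Portfolio Choice on General Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one portfolio choice rule can attain both the minimax and the Bayes lower bound for expected utility regret, including the leading constants. Kato (2026) constructs such a rule for finitely many convex portfolio classes with interior optimal weights and nondegenerate ties. We answer the question for every compact feasible set in a regular parametric return model. Our switching rule uses no prior and is always minimax optimal, whatever the rate of the minimax regret. We give a necessary and sufficient condition for the two criteria to be compatible, and under this condition the same rule is Bayes optimal for every continuous prior density. The condition can fail only if the oracle's expected utility has a gradient that is continuous but not absolutely continuous. In particular, simultaneous optimality holds in Kato's setting with all of its interiority, distinctness, rank, and transversality conditions removed. Failure does occur: we construct a two-asset problem in which no rule attains both bounds.

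## 1 Introduction

An investor who chooses a portfolio from $n$ observed returns loses expected utility relative to an oracle who knows the return distribution. This regret can be evaluated in the worst case or averaged under a prior. A rule that is optimal under both evaluations, for all priors at once, spares the investor from choosing between them.

Kato (2026, Theorems 5.4 and 6.3) proves that the Expected Utility Regret (EUR) rule has this property. In that result the feasible set is a finite union of convex classes, expected utility is strongly concave on each class, and four geometric conditions hold:

1. The optimizer of each class stays away from the relative boundary of the class.
2. Tied classes have distinct optimizers.
3. The gradients of the utility differences between tied classes are linearly independent.
4. Ties meet the boundary of the parameter set transversally.

These conditions exclude common problems. The first fails for long-only portfolios once an optimal weight is zero at some parameter. The second fails when overlapping classes share an optimal portfolio. The third allows at most $p+1$ classes to tie in a model with $p$ parameters. The fourth fails when a sign restriction on expected returns places a tie along the boundary. We study what remains true without any of them.

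### 1.1 Contributions

We first construct a rule that is minimax optimal for every compact feasible set (Theorem 5.3). It holds a plug-in portfolio, except near parameters where the plug-in regret exceeds the minimax level. There it switches at random to a minimax rule for a Gaussian approximation. The minimax regret may be of order $n^{-1/2}$, of order $n^{-1}$, or in between. The rule matches it to leading order in each case.

We then characterize simultaneous optimality (Theorem 6.4). It is possible if and only if the region where switching is needed is small in a precise sense. Whenever any rule is both minimax optimal and Bayes optimal for one positive prior density, our rule is minimax optimal and Bayes optimal for all continuous prior densities.

Next we show that the condition holds if the oracle's expected utility has a kink at an interior parameter, or if its gradient is absolutely continuous (Theorem 6.5). This covers Kato's setting without conditions 1–4. It also covers every semialgebraic feasible set when expected utility is analytic, with no concavity requirement (Corollary 7.1).

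Finally, we show that some condition is needed. For every strictly increasing utility there is a compact feasible set, in a model with two assets and two states, on which the criteria are incompatible (Theorem 7.2).

### 1.2 Related Literature

**Simultaneous optimality.** The closest work is Kato (2026), which follows a similar result for best-arm identification (Kato, 2025). We take from it the formulation and two devices: a vanishing Gaussian perturbation of the estimate, and a Gaussian minimax problem solved by linear programming. Compromises between Bayes and minimax procedures go back to Hodges and Lehmann (1952) and Efron and Morris (1971). We determine when such a compromise is asymptotically free in portfolio choice.

**Finite action sets.** The sign rule is locally asymptotically minimax for two treatments (Hirano and Porter, 2009). With three or more actions, choosing the best estimate need not be minimax (Joo, 2025), so the plug-in rule needs a correction. Bayes regret of order $n^{-1}$ arising from near ties is studied by Komiyama et al. (2023).

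**Stochastic optimization.** Duchi and Ruan (2021) develop local minimax theory for regular convex programs. Yang and Yuan (2026) treat linear objectives on compact convex sets. They characterize the minimax regret on shrinking neighborhoods of a fixed parameter, exhibit nonstandard rates, and show that the plug-in rule attains the sharp constant at smooth instances. Our Proposition 3.3 is a uniform, nonlinear counterpart of their modulus bound (their Proposition 3.4). Our main results concern a different question, namely exact attainment by a single rule over the whole parameter set and under both evaluations.

**Local asymptotics.** Lemma 3.1 is a form of Le Cam's asymptotic sufficiency (Le Cam, 1986). We prove the version that we need.

Section 2 sets up the problem, Section 3 relates estimation error to regret, and Section 4 defines the rule. Sections 5 and 6 treat the two criteria, Section 7 gives applications and the counterexample, and Section 8 concludes. The proofs are in the appendices.

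**Notation.** We write $\varepsilon=n^{-1/2}$ throughout. The Euclidean norm is $|\cdot|$, the closed ball is $\mathbb B(x,\rho)$, and $\mathcal H^{p-1}$ is Hausdorff measure. The standard normal distribution function and density are $\Phi$ and $\phi$. The law of $X$ under $\theta$ is $\mathcal L_\theta(X)$. Derivatives of expected utility are taken in the parameter. Constants $c,C>0$ do not depend on $n$ or on the parameter, and inequalities are asserted for all sufficiently large $n$.

## 2 Setup

### 2.1 Return

The returns $R_1,\dots,R_n\in\mathbb R^K$ are independent draws from $P_\theta$. The model is indexed by an open set $O\subset\mathbb R^p$. Rules are evaluated on $\Theta\subset O$, the closure of a nonempty bounded open set with Lipschitz boundary.

### 2.2 Portfolio Choice Problem

The feasible set is any nonempty compact $\mathcal W\subset\mathbb R^K$. For a utility $U$ and initial wealth $x_0$, put
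$$
V(\theta,w)=\mathbb E_\theta[U(x_0+w^\top R)],\qquad B(\theta)=\max_{w\in\mathcal W}V(\theta,w),
$$
and let $\mathcal A(\theta)$ be the set of maximizers. A rule $\delta_n$ is a probability kernel from the sample to $\mathcal W$, with output $\widehat w$. Ties in finite-dimensional optimizations are broken lexicographically, which gives measurable selections.

### 2.3 Expected Utility Regret

The regret of $w$ is $r(\theta,w)=B(\theta)-V(\theta,w)$. The expected regret of a rule is $\mathcal R_n(\delta_n,\theta)=\mathbb E_\theta[r(\theta,\widehat w)]$.

### 2.4 Uncertainty

**Minimax optimality.** Let $\mathcal V_n^{\rm mm}=\inf_{\delta_n}\sup_{\theta\in\Theta}\mathcal R_n(\delta_n,\theta)$. A sequence of rules is *minimax optimal* if
$$
\sup_{\theta\in\Theta}\mathcal R_n(\delta_n,\theta)\le(1+o(1))\,\mathcal V_n^{\rm mm}+o(n^{-1}).
$$
If $a_n\mathcal V_n^{\rm mm}$ converges for some normalization $a_n\le n$, such a sequence attains the limiting constant.

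**Bayes optimality.** Let $\mathfrak H$ be the set of priors on $\Theta$ with a continuous Lebesgue density. For $H\in\mathfrak H$, let $\mathcal V_n^H=\inf_{\delta_n}\int\mathcal R_n(\delta_n,\theta)\,dH(\theta)$. A sequence is *Bayes optimal for $H$* if
$$
\int\mathcal R_n(\delta_n,\theta)\,dH(\theta)\le\mathcal V_n^H+o(n^{-1}).
$$
In the setting of Kato (2026), both definitions agree with the ones used there.

## 3 Analyses of Estimation Error and Regret

### 3.1 Return Model

The next two assumptions are in force for all results. Neither restricts the shape of $\mathcal W$ or the location of the optimizers.

**Assumption 3.1 (Regular model).** The distributions have densities $p_\theta$ with respect to a $\sigma$-finite measure. The map $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable from $O$ into $L^2$, with score $\dot\ell_\theta$ and nonsingular information $I_\theta$. There is an estimator $\widehat\theta_n$ such that, uniformly over $\theta\in\Theta$,
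$$
\sqrt n(\widehat\theta_n-\theta)=I_\theta^{-1}n^{-1/2}\sum_{i=1}^n\dot\ell_\theta(R_i)+o_{P_\theta}(1),
\qquad
\mathbb E_\theta\big|\sqrt n(\widehat\theta_n-\theta)\big|^{p+3}\le C.
$$

**Assumption 3.2 (Smoothness in the parameter).** The functions $V$, $\nabla V$, and $\nabla^2V$ exist and are jointly continuous on $O\times\mathcal W$.

For continuous $U$, both assumptions follow from part (i) of Kato's Assumption 3.2. The estimator is then maximum likelihood, whose expansion and tail bound are given in Appendix I.1 of that paper. Our assumptions also allow unbounded returns, such as Gaussian returns with exponential utility. Kato's separate one-class Assumption 3.3 asks only for fourth moments and is not literally contained in ours.

We multiply $V$ by a smooth nonnegative cutoff in $\theta$ that equals one near $\Theta$. We may then assume that $V$ is defined on $\mathbb R^p\times\mathcal W$, that $\nabla V$ is bounded, and that $\nabla^2V$ is uniformly continuous with norm at most $\Lambda$.

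### 3.2 Gaussian Approximation

Let $\xi$ be an independent standard normal vector, and put
$$
T=\widehat\theta_n+\tau_n\varepsilon\xi,\qquad Z=(T-\theta)/\varepsilon,\qquad N_{n,\theta}=N(\theta,I_\theta^{-1}/n).
$$

**Lemma 3.1 (Gaussian reduction).** *If $\tau_n\to0$ sufficiently slowly, then $\alpha_n:=\sup_{\theta\in\Theta}\|\mathcal L_\theta(T)-N_{n,\theta}\|_{\rm TV}\to0$. Moreover, for every rule there is a kernel $\mathsf K$ from $\mathbb R^p$ to $\mathcal W$ such that*
$$
\sup_{\theta\in\Theta}\|\mathcal L_\theta(T,\widehat w)-N_{n,\theta}\otimes\mathsf K\|_{\rm TV}=o(1),
$$
*uniformly over rules.*

We fix such a sequence $\tau_n$.

### 3.3 Estimation Error and Regret

An investor who only knows that the parameter lies in a given ball cannot avoid a certain regret. For $x\in\Theta$, define
$$
e(x,\rho)=\rho^2+\min_{w\in\mathcal W}\ \max_{\theta\in\Theta\cap\mathbb B(x,\rho)}r(\theta,w),
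\qquad v_n=\sup_{x\in\Theta}e(x,\varepsilon).
$$
Since $\nabla V$ is bounded, $e(x,\rho)\le C\rho$ for $\rho\le1$, and so $\varepsilon^2\le v_n\le C\varepsilon$. Put
$$
D_n(x,w)=\max_{\theta\in\Theta\cap\mathbb B(x,\varepsilon)}r(\theta,w),
$$
and let $s_n(x)$ minimize $D_n(x,\cdot)$.

**Lemma 3.2 (Regret envelope).** *For all $x,\theta\in\Theta$ and $w\in\mathcal W$,*
$$
r(\theta,w)\le C\,\big(D_n(x,w)+v_n\big)\big(1+|\theta-x|/\varepsilon\big)^2.
$$

**Proposition 3.3 (Order of the minimax regret).** *We have $cv_n\le\mathcal V_n^{\rm mm}+n^{-1}\le Cv_n$.*

Minimax optimality therefore means that the worst-case expected regret is at most $\mathcal V_n^{\rm mm}+o(v_n)$.

## 4 The Switching Rule

### 4.1 The Two Components

**The base rule.** Let $w^\circ(y)$ maximize $\operatorname{tr}(I_y^{-1}\nabla^2V(y,w))$ over $w\in\mathcal A(y)$. Among the oracle portfolios at $y$, this selects one that loses least, to second order, from estimation error. Let $\pi(y)$ be a nearest point of $\Theta$ to $y$, and define
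$$
b_n(y)=\begin{cases}w^\circ(y),&\mathbb B(y,\varepsilon)\subset\Theta,\\ s_n(\pi(y)),&\text{otherwise.}\end{cases}
$$
The base rule $\delta_n^0$ holds $b_n(T)$. Its expected regret in the Gaussian approximation is
$$
\overline{\mathcal R}_n(\theta)=\int r(\theta,b_n(y))\,N_{n,\theta}(dy).
$$

**The Gaussian minimax rule.** Define
$$
G_n=\inf_{\mathsf K}\sup_{\theta\in\Theta}\iint r(\theta,w)\,\mathsf K(dw\mid y)\,N_{n,\theta}(dy),
$$
and let $\mathsf K_n$ attain this infimum within $n^{-2}$. Because $r$ is bounded and uniformly continuous, $\mathsf K_n$ can be obtained from a finite linear program on sufficiently fine grids for $\theta$, $y$, and $w$. For $k\ge1$, we clip its output by
$$
\operatorname{cl}_k(y,w)=\begin{cases}w,&D_n(\pi(y),w)\le kv_n,\\ b_n(y),&\text{otherwise.}\end{cases}
$$

### 4.2 The Switching Region

For $\eta>0$, put
$$
S_n(\eta)=\{\theta\in\Theta:\overline{\mathcal R}_n(\theta)>G_n+\eta v_n\},
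\qquad
\Xi_n(\eta)=nv_n\operatorname{Leb}\{x:\operatorname{dist}(x,S_n(\eta))\le\varepsilon\}.
$$
The distance to the empty set is infinite. The set $S_n(\eta)$ is where the base rule exceeds the minimax level. The number $\Xi_n(\eta)$ measures, on the Bayes scale $n^{-1}$, the regret at stake near that set. The *compatibility condition* is
$$
\Xi_n(\eta)\to0\quad\text{for every }\eta>0.\tag{$\ast$}
$$

### 4.3 Statement of the Rule

Choose integers $k_n\to\infty$ with $k_n^2\alpha_n\to0$. If $(\ast)$ holds, also require $k_n^{2p+1}\Xi_n(1/k_n)\to0$. Every sufficiently slowly growing sequence meets these requirements. The choice depends on neither the data nor a prior.

**Algorithm 1 (Switching rule $\delta_n^\star$).**

1. Compute $T$ from all $n$ observations.
2. Compute $\chi_n(T)$, where
$$\chi_n(y)=\Big(1-\frac{\operatorname{dist}(y,S_n(1/k_n))}{k_n^2\,\varepsilon}\Big)_+.$$
3. With probability $1-\chi_n(T)$, hold $b_n(T)$.
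4. Otherwise draw $\widetilde w\sim\mathsf K_n(\cdot\mid T)$ and hold $\operatorname{cl}_{k_n}(T,\widetilde w)$.

The switching probability varies slowly relative to the estimation error. At each parameter, the expected regret is therefore close to a convex combination of the expected regrets of the two components.

## 5 Minimax Optimality

### 5.1 Minimax Lower Bound

No rule based on the original sample improves on the Gaussian value at the scale $v_n$.

**Proposition 5.1 (Lower bound).** *We have $\mathcal V_n^{\rm mm}\ge G_n-o(v_n)$.*

### 5.2 Worst-Case Upper Bound

The next bound is uniform over $\Theta$, including its boundary.

**Proposition 5.2 (Upper bound).** *We have $\sup_{\theta\in\Theta}\mathcal R_n(\delta_n^\star,\theta)\le G_n+o(v_n)$.*

### 5.3 Minimax Optimality

Propositions 3.3, 5.1, and 5.2 together give the first main result.

**Theorem 5.3 (Minimax optimality).** *For every compact feasible set, $\delta_n^\star$ is minimax optimal, and $\mathcal V_n^{\rm mm}=G_n+o(v_n)$.*

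## 6 Bayes Optimality

### 6.1 Bayes Lower Bound

A rule that knows the prior cannot improve on the base rule at order $n^{-1}$.

**Proposition 6.1 (Integrated lower bound).** *For every $H\in\mathfrak H$, we have $\int\mathcal R_n(\delta_n^0,\theta)\,dH=O(n^{-1})$ and*
$$
\mathcal V_n^H\ge\int\mathcal R_n(\delta_n^0,\theta)\,dH-o(n^{-1}).
$$

### 6.2 The Cost of Switching

The quantity $\Xi_n$ bounds the cost of our correction. If it does not vanish, every minimax optimal rule pays a cost.

**Proposition 6.2 (Integrated upper bound).** *For every $H\in\mathfrak H$ there is a constant $C_H$ such that*
$$
\int\mathcal R_n(\delta_n^\star,\theta)\,dH\le\int\mathcal R_n(\delta_n^0,\theta)\,dH+C_H\,n^{-1}k_n^{2p+1}\,\Xi_n(1/k_n).
$$

**Proposition 6.3 (Necessity).** *Suppose that some sequence of rules is minimax optimal and is Bayes optimal for a prior in $\mathfrak H$ whose density is positive on $\Theta$. Then $(\ast)$ holds.*

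### 6.3 Simultaneous Optimality

**Theorem 6.4 (Characterization).** *For every compact feasible set, the following are equivalent.*

*(a) The compatibility condition $(\ast)$ holds.*

*(b) The rule $\delta_n^\star$ is minimax optimal and is Bayes optimal for every $H\in\mathfrak H$.*

*(c) Some sequence of rules is minimax optimal and is Bayes optimal for at least one prior in $\mathfrak H$ whose density is positive on $\Theta$.*

Theorem 5.3 and Propositions 6.1 and 6.2 show that (a) implies (b). The uniform prior shows that (b) implies (c). Proposition 6.3 shows that (c) implies (a).

The condition can usually be verified from $B$ alone.

**Theorem 6.5 (Sufficient conditions).** *Condition $(\ast)$ holds in each of the following cases.*

*(i) $\liminf_n\sqrt n\,\mathcal V_n^{\rm mm}>0$. This is so whenever $B$ fails to be differentiable at some interior point of $\Theta$.*

*(ii) The gradient of $B$ is absolutely continuous, in the sense that the distributional Hessian of $B$ on $\operatorname{int}\Theta$ is a locally integrable function.*

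### 6.4 Discussion

The function $B+\Lambda|\cdot|^2/2$ is convex, so $B$ is continuously differentiable on any open set on which it is differentiable. The only case left by Theorem 6.5 is thus a continuous gradient with a singular derivative, as for the Cantor function.

The reason is as follows. In cases (i) and (ii), almost all of the Bayes regret arises at parameters of three kinds:

- The problem is locally quadratic.
- The problem is locally a comparison of two portfolios.
- The regret is negligible relative to the worst case.

At none of these does the base rule exceed the minimax level. A Cantor-type gradient can instead produce comparisons of three portfolios that carry a fixed share of the Bayes regret at arbitrarily small scales. In those comparisons the Bayes and minimax thresholds differ.

## 7 Relationship to the EUR Rule and the Limits of Simultaneous Optimality

### 7.1 Portfolio Classes and Polynomial Constraints

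**Corollary 7.1.** *The rule $\delta_n^\star$ is minimax optimal and Bayes optimal for every $H\in\mathfrak H$ in each of the following cases.*

*(a) $\mathcal W$ is a finite union of compact convex classes. On each class, uniformly over $\theta\in\Theta$, the function $V(\theta,\cdot)$ is strongly concave and $\nabla V(\theta,\cdot)$ is Lipschitz.*

*(b) $\mathcal W$ is semialgebraic, and $V$ is real analytic on a neighborhood of $\Theta\times\mathcal W$.*

Part (a) contains Kato's regular return model with conditions 1–4 of Section 1 deleted. It applies to long-only constraints, cardinality limits, minimum position sizes, and round lots, regardless of which constraints bind or how many classes tie. When conditions 1–4 do hold, $\delta_n^\star$ attains the constants computed in that paper, since those are the limits of the normalized $\mathcal V_n^{\rm mm}$ and $\mathcal V_n^H$.

The EUR rule itself can fail outside those conditions. Take the two-class example of Kato (2026, Section 5.6) and restrict its first parameter to $[0,1/4]$. One class is then optimal throughout, so the minimax regret is $O(n^{-1})$. The EUR rule still compares the two classes by the sign of an estimate. Its regret is of order $n^{-1/2}$ when that parameter equals $n^{-1/2}$.

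### 7.2 A Problem in Which the Criteria Conflict

Let $K=2$ and $\Theta=[-b,b]$ with $0<b<1$. Let $R=(1,0)$ with probability $(1+\theta)/2$, and $R=(0,1)$ otherwise. For continuous $U$, Assumptions 3.1 and 3.2 hold, with $I_\theta^{-1}=1-\theta^2$.

**Theorem 7.2 (Incompatibility).** *Let $U$ be continuous and strictly increasing near $x_0$. There are $b>0$ and a compact $\mathcal W\subset\mathbb R^2$ with the following property. No minimax optimal sequence of rules is Bayes optimal for any prior in $\mathfrak H$ whose density is positive on $\Theta$. The oracle portfolio is unique at every $\theta$, and $\mathcal W$ is convex if $U$ is linear.*

Appendix E also gives feasible sets in this model that satisfy $(\ast)$ and have minimax regret of order $n^{-\beta/2}$, for any $\beta\in(1,2)$.

## 8 Conclusion

Simultaneous minimax and Bayes optimality does not require interior weights or nondegenerate ties. It holds exactly under the compatibility condition, and the switching rule achieves it whenever it is achievable. The generality has a price. The minimax benchmark is a Gaussian value rather than a closed-form constant, the rule uses the evaluation set, and we give no explicit rates for its tuning sequences. Like the EUR rule, it requires a large linear program.

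## Appendix A. Bounds from Estimation Error

### A.1 Proof of Lemma 3.1

Let $Q_\theta$ be the law of $X=(R_1,\dots,R_n,\xi)$. Under Assumption 3.1, the local asymptotic normality expansion and the central limit theorem for the score hold uniformly on compact sets (Bickel et al., 1993, Proposition 2.1.2). Hence $\sqrt n(\widehat\theta_n-t_n)\rightsquigarrow N(0,I_t^{-1})$ under $Q_{t_n}$ whenever $t_n\to t$ in $\Theta$.

For fixed $\tau>0$, adding $\tau\xi$ makes the densities converge pointwise, and so in total variation by Scheffé's lemma. By compactness the convergence is uniform over $\Theta$. Letting $\tau_n\to0$ slowly gives $\alpha_n\to0$.

Now let $t_n\to t$ and $\theta_n=t_n+\varepsilon u_n$ lie in $\Theta$, with $u_n\to u$. Put $Y_n=(T-t_n)/\varepsilon$. Under $Q_{t_n}$,
$$
\log\frac{dQ_{\theta_n}}{dQ_{t_n}}=u^\top I_tY_n-\tfrac12u^\top I_tu+o_P(1).\tag{A.1}
$$
The limiting likelihood ratio is positive and has mean one. The two sequences are therefore mutually contiguous, and the likelihood ratios are uniformly integrable.

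Let $M_t$ be the conditional law of $X$ given $T$ under $Q_t$. Let $Q'$ have density $\min\{D,\exp(u^\top I_tY_n-u^\top I_tu/2)\}$ with respect to $Q_{t_n}$. Then $\limsup_n\|Q_{\theta_n}-Q'\|_{\rm TV}\to0$ as $D\to\infty$. The density is a function of $T$, so the conditional law of $X$ given $T$ under $Q'$ is exactly $M_{t_n}$. It follows that, for fixed $L$,
$$
\beta_n(L):=\sup_{\theta,t\in\Theta,\ |\theta-t|\le L\varepsilon}\|\mathcal L_\theta(T,X)-\mathcal L_\theta(T)\otimes M_t\|_{\rm TV}\to0.
$$

Let $t(y)$ be a nearest point to $y$ in a maximal $\varepsilon$-separated subset of $\Theta$, and put $M(\cdot\mid y)=M_{t(y)}(\cdot\mid y)$. On $\{|y-\theta|\le L\varepsilon\}$, the map $t(y)$ takes at most $C_L$ values, all within $(2L+1)\varepsilon$ of $\theta$. Thus
$$
\|\mathcal L_\theta(T,X)-N_{n,\theta}\otimes M\|_{\rm TV}\le C_L\beta_n(2L+1)+2\Pr\nolimits_\theta(|Z|>L)+\alpha_n.
$$
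Let $n\to\infty$ and then $L\to\infty$. The kernel $\mathsf K$ draws $X$ from $M$ and applies the given rule. ∎

We record two consequences.

**Contiguity.** Call a family $X_{n,\theta}\ge0$ *uniformly tight* if $\limsup_n\sup_\theta\Pr_\theta(X_{n,\theta}>D)\to0$ as $D\to\infty$. By contiguity, such a family also satisfies
$$
\lim_{D\to\infty}\limsup_n\sup_{\theta,t\in\Theta,\ |\theta-t|\le\varepsilon}\Pr\nolimits_t(X_{n,\theta}>D)=0.\tag{A.2}
$$

**Transfer of expectations.** Let $P$ and $P'$ be laws of $(y,w)$ with first marginals $\mathcal L_\theta(T)$ and $N_{n,\theta}$. If $|f(y,w)|\le a(1+|y-\theta|/\varepsilon)^2$, then the Cauchy–Schwarz inequality and bounded fourth moments give
$$
\Big|\int f\,d(P-P')\Big|\le Ca\,\|P-P'\|_{\rm TV}^{1/2}.\tag{A.3}
$$

### A.2 Proof of Lemma 3.2

Because the boundary is Lipschitz, there is $\rho_0>0$ such that the following hold for $\rho\le\rho_0$.

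- For $x\in\Theta$, the set $\Theta\cap\mathbb B(x,\rho)$ contains a ball of radius $c\rho$.
- Points of $\Theta$ at distance $\rho$ are joined by a path in $\Theta$ of length at most $C\rho$.
- For $x\in\partial\Theta$, we have $\mathcal H^{p-1}(\partial\Theta\cap\mathbb B(x,\rho))\ge c\rho^{p-1}$.

For $x\in\Theta$, fix a set $F_x\subset\Theta\cap\mathbb B(x,\varepsilon/2)$ consisting of one point and its $p$ translates by $c\varepsilon$ along the coordinate axes. Suppose that $w$ and $w'$ both have regret at most $a$ on $F_x$, where $a\ge\varepsilon^2$. Then $f=V(\cdot,w)-V(\cdot,w')$ satisfies $|f|\le a$ on $F_x$. Taylor's theorem gives
$$
|f(x)|+\varepsilon|\nabla f(x)|\le Ca,\qquad
|f(\theta)|\le Ca\big(1+|\theta-x|/\varepsilon\big)+\Lambda|\theta-x|^2.\tag{A.4}
$$

If $|\theta-x|>\rho_0$, the lemma holds because $r$ is bounded and $v_n\ge\varepsilon^2$. Otherwise choose $x=t_0,\dots,t_m=\theta$ in $\Theta$ with steps at most $\varepsilon/2$ and $1\le m\le C(1+|\theta-x|/\varepsilon)$. Put $w_0=w$ and $w_i=s_n(t_i)$ for $i\ge1$. Let $g_i=\nabla V(t_i,w_i)$ and $a=D_n(x,w)+v_n$.

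Both $w_{i-1}$ and $w_i$ have regret at most $a$ on $F_{t_i}$. By (A.4), $|g_i-g_{i-1}|\le Ca/\varepsilon$, so $|g_i-g_0|\le Cma/\varepsilon$. Using (A.4) again,
$$
V(t_i,w_i)-V(t_{i-1},w_{i-1})=g_0^\top(t_i-t_{i-1})+O(ma).
$$
Summing gives
$$
V(\theta,w_m)=V(x,w)+g_0^\top(\theta-x)+O(m^2a)=V(\theta,w)+O(m^2a).
$$
Since $r(\theta,w_m)\le v_n$, the lemma follows. ∎

### A.3 Proof of Proposition 3.3

We have $|\pi(T)-\theta|\le2\varepsilon|Z|$. By Lemma 3.2, the rule $s_n(\pi(T))$ has expected regret at most $Cv_n$. This is the upper bound.

For the lower bound, put $a_n=\mathcal V_n^{\rm mm}+n^{-1}$, and take a rule whose worst-case expected regret is at most $a_n$. By Markov's inequality and (A.2), there is $D\ge1$ such that
$$
\Pr\nolimits_x\big(r(\theta,\widehat w)>Da_n\big)<1/(p+2)\qquad\text{whenever }|\theta-x|\le\varepsilon.
$$
By a union bound, for each $\theta\in\Theta\cap\mathbb B(x,\varepsilon)$ some portfolio $w_\theta$ has regret at most $Da_n$ on $F_x\cup\{\theta\}$. Applying (A.4) to $w_x$ and $w_\theta$ gives $r(\theta,w_x)\le Ca_n$. Hence $e(x,\varepsilon)\le Ca_n$ for all $x\in\Theta$. ∎

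### A.4 Bounds for the Base Rule

For every $w$, Taylor's theorem gives
$$
r(y+z,w)+r(y-z,w)=2r(y,w)+B(y+z)+B(y-z)-2B(y)+O(|z|^2).\tag{A.5}
$$
Apply this to $w^\circ(y)$ and to the minimizer in the definition of $e(y,\rho)$. Since $r\ge0$,
$$
\max_{\mathbb B(y,\rho)}r(\cdot,w^\circ(y))\le Ce(y,\rho)\qquad\text{if }\mathbb B(y,\rho)\subset\Theta.\tag{A.6}
$$
Thus $D_n(\pi(y),b_n(y))\le Ce(\pi(y),\varepsilon)$ for every $y$. Lemma 3.2 now yields
$$
\begin{aligned}
r(\theta,b_n(y))&\le Cv_n(1+|y-\theta|/\varepsilon)^2,\\
r(\theta,\operatorname{cl}_k(y,w))&\le Ckv_n(1+|y-\theta|/\varepsilon)^2.
\end{aligned}\tag{A.7}
$$

We also need a local version. Let $L\ge1$ and $|y-\theta|\le L\varepsilon$, so that $\mathbb B(\pi(y),\varepsilon)\subset\mathbb B(\theta,3L\varepsilon)$. Both $b_n(y)$ and the minimizer defining $e(\theta,3L\varepsilon)$ have regret at most $Ce(\theta,3L\varepsilon)$ on $F_{\pi(y)}$. By (A.4), with $C$ independent of $L$,
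$$
r(\theta,b_n(y))\le CL\,e(\theta,3L\varepsilon).\tag{A.8}
$$

## Appendix B. Proofs of Minimax Optimality

**Lemma B.1 (Clipping is rare).** *If $r(\theta,\widehat w)/v_n$ is uniformly tight, then so is $D_n(\pi(T),\widehat w)/v_n$.*

*Proof.* By (A.2), $\max_{F_\theta}r(\cdot,\widehat w)/v_n$ is uniformly tight. Comparing $\widehat w$ with $s_n(\theta)$ in (A.4) gives
$$D_n(\theta,\widehat w)\le C\big(\max\nolimits_{F_\theta}r(\cdot,\widehat w)+v_n\big).$$
Lemma 3.2 gives $D_n(\pi(T),\widehat w)\le C(D_n(\theta,\widehat w)+v_n)(1+|Z|)^2$. ∎

**Proof of Proposition 5.1.** Take a rule whose worst-case expected regret is within $n^{-2}$ of $\mathcal V_n^{\rm mm}$. Let
$$q_n(k)=\sup_\theta\Pr\nolimits_\theta\big(D_n(\pi(T),\widehat w)>kv_n\big).$$
By Proposition 3.3 and Lemma B.1, $\limsup_nq_n(k)\to0$ as $k\to\infty$. By (A.7) and the Cauchy–Schwarz inequality,
$$
\mathbb E_\theta\, r(\theta,\operatorname{cl}_k(T,\widehat w))\le\mathcal V_n^{\rm mm}+n^{-2}+Cv_nq_n(k)^{1/2}.
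$$
Follow the kernel of Lemma 3.1 by $\operatorname{cl}_k$. For fixed $k$, (A.3) and (A.7) show that the Gaussian expected regret of the resulting kernel differs from the left side by $o(v_n)$, uniformly in $\theta$. Hence
$$G_n\le\mathcal V_n^{\rm mm}+Cv_nq_n(k)^{1/2}+o(v_n).$$
Let $n\to\infty$ and then $k\to\infty$. ∎

**Proof of Proposition 5.2.** Let $\widetilde w\sim\mathsf K_n(\cdot\mid T)$. The law of $(T,\widetilde w)$ is within $\alpha_n$ of $N_{n,\theta}\otimes\mathsf K_n$, and $G_n\le Cv_n$ by (A.7). So $r(\theta,\widetilde w)/v_n$ is uniformly tight. By Lemma B.1, the probability of clipping at level $k_n$ tends to zero uniformly, under either law.

By (A.7) and the Cauchy–Schwarz inequality, clipping raises the Gaussian expected regret by $o(v_n)$. Then (A.3) and $k_n^2\alpha_n\to0$ give, uniformly in $\theta$,
$$
\mathbb E_\theta\, r(\theta,\operatorname{cl}_{k_n}(T,\widetilde w))\le G_n+o(v_n),\qquad
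\mathcal R_n(\delta_n^0,\theta)=\overline{\mathcal R}_n(\theta)+o(v_n).\tag{B.1}
$$

We have $|\chi_n(T)-\chi_n(\theta)|\le|Z|/k_n^2$. By (A.7), replacing $\chi_n(T)$ with $\chi_n(\theta)$ changes the expected regret by at most $Cv_n/k_n$. Therefore
$$
\mathcal R_n(\delta_n^\star,\theta)\le\chi_n(\theta)G_n+(1-\chi_n(\theta))\overline{\mathcal R}_n(\theta)+o(v_n).
$$
If $\chi_n(\theta)<1$, then $\theta\notin S_n(1/k_n)$, and so $\overline{\mathcal R}_n(\theta)\le G_n+v_n/k_n$. ∎

## Appendix C. Proofs of the Integrated Bounds

### C.1 Integrals of the Local Regret

The function $\widetilde B=B+(\Lambda+1)|\cdot|^2/2$ is convex. Its distributional Laplacian $\mu$ is a locally finite measure with $\mu\ge\operatorname{Leb}$. By Danskin's theorem, locally uniformly in $u$ as $\rho\downarrow0$,
$$
\frac{B(x+\rho u)-B(x)}{\rho}\to B'_x(u):=\max_{w\in\mathcal A(x)}\nabla V(x,w)^\top u.\tag{C.1}
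$$

**Lemma C.1.** *(a) For $x\in\Theta$ and $\rho>0$, we have $e(x,\rho)\le C\rho^{2-p}\mu(\mathbb B(x,2\rho))$. Moreover, $\int_\Theta e(\theta,\rho)\,d\theta\le C\rho^2$.*

*(b) As $\rho\to0$, the integral of $e(\cdot,\rho)$ over $\{\theta\in\Theta:\operatorname{dist}(\theta,\partial\Theta)\le\rho\}$ is $o(\rho^2)$.*

*Proof.* (a) Take $w\in\mathcal A(x)$. The convex function $V(\cdot,w)+(\Lambda+1)|\cdot|^2/2$ lies below $\widetilde B$ and touches it at $x$. Subtract its tangent plane at $x$ from $\widetilde B$, and call the result $F$. Then $F$ is convex, $F(x)=0$, and $F\ge r(\cdot,w)\ge0$.

Convexity gives $F(z)\le\nabla F(z)^\top(z-x)$ almost everywhere. Integrating by parts,
$$
\int_{\mathbb B(x,2\rho)}F\le\frac12\int(4\rho^2-|z-x|^2)_+\,\mu(dz)\le2\rho^2\mu(\mathbb B(x,2\rho)).
$$
For $z\in\mathbb B(x,\rho)$, Jensen's inequality bounds $F(z)$ by the average of $F$ over $\mathbb B(z,\rho)$. Together with $\mu\ge\operatorname{Leb}$, this proves the first bound. The second follows from Fubini's theorem when $\rho\le1$, and from the boundedness of $r$ when $\rho>1$.

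(b) We first show that $e(x,\rho)=o(\rho)$ for $\mathcal H^{p-1}$-almost every $x\in\partial\Theta$. The gradient of a convex function has locally bounded variation. By the boundary trace theorem (Ambrosio et al., 2000, Theorem 3.87), almost every $x\in\partial\Theta$ has a vector $g$ such that
$$\rho^{-p}\int_{\Theta\cap\mathbb B(x,\rho)}|\nabla B-g|\to0.$$
At almost every $x$ the boundary also has a tangent plane, so $(\Theta-x)/\rho$ converges locally to a half-space $\mathbb H$.

At such a point, the gradients of the left side of (C.1) converge to $g$ in $L^1_{\rm loc}(\operatorname{int}\mathbb H)$. Hence $B'_x(u)=g^\top u$ on $\mathbb H$. Let $w\in\mathcal A(x)$ attain the maximum in (C.1) at an interior point of $\mathbb H$. Its linear function touches $g^\top u$ from below there, so $\nabla V(x,w)=g$. Consequently $r(x+\rho u,w)/\rho\to B'_x(u)-g^\top u$ locally uniformly, and this limit vanishes on $\mathbb H$. This proves $e(x,\rho)=o(\rho)$.

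Now let $\theta$ be within $\rho$ of the boundary. For every $x\in\partial\Theta\cap\mathbb B(\theta,2\rho)$, we have $e(\theta,\rho)\le e(x,3\rho)$. This set of points $x$ has $\mathcal H^{p-1}$-measure at least $c\rho^{p-1}$. Averaging over it and applying Fubini's theorem bounds the integral in (b) by
$$C\rho\int_{\partial\Theta}e(x,3\rho)\,d\mathcal H^{p-1}(x).$$
Since $e(x,3\rho)\le C\rho$, dominated convergence finishes the proof. ∎

### C.2 Proof of Proposition 6.1

Let $h$ be the density of $H$, and fix $L\ge1$. Apply (A.8) on the shells $2^{j-1}L<|Z|\le2^jL$. Lemma C.1(a) and the fourth moment bound give
$$
\int_\Theta\mathbb E_\theta\big[r(\theta,b_n(T))\mathbf 1\{|Z|>L\}\big]d\theta
\le C\sum_{j\ge1}(2^jL)^{-4}(2^jL)^3\varepsilon^2\le C\varepsilon^2/L.\tag{C.2}
$$
Taking $L=1$ and using (A.8) on $\{|Z|\le1\}$ proves the $O(n^{-1})$ bound.

Let $\Theta_n=\{y:\mathbb B(y,L\varepsilon)\subset\Theta\}$, and let $\phi_y$ be the density of $N(0,I_y^{-1})$. For $y\in\Theta_n$, put $e_y=e(y,L\varepsilon)$ and
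$$
J_y(w)=\int_{|u|\le L}r(y+\varepsilon u,w)\phi_y(u)\,du,\qquad q_y=\int_{|u|\le L}\phi_y(u)\,du.
$$

**Truncating the loss.** By (A.6) and Taylor's theorem, there is $C_1$ with the following properties on $\{|u|\le L\}$. First, $r(y+\varepsilon u,w^\circ(y))\le C_1e_y$. Second, each $w$ has a vector $\beta$ such that
$$
|r(y+\varepsilon u,w)-r(y,w)-\beta^\top u|\le C_1e_y.
$$
Nonnegativity of regret forces $L|\beta|\le r(y,w)+C_1e_y$.

If $r(y,w)\le3C_1e_y$, the regret of $w$ is therefore at most $8C_1e_y$ on the whole ball. Otherwise it is at least $2C_1e_y$ on the half-ball $\beta^\top u\ge0$, whose $\phi_y$-mass is at least $q_y/2$. In that case the integral below is at least $C_1e_yq_y\ge J_y(w^\circ(y))$. In both cases,
$$
\int_{|u|\le L}\min\{r(y+\varepsilon u,w),8C_1e_y\}\,\phi_y(u)\,du\ge\min_{w'}J_y(w').\tag{C.3}
$$

**Passing to the Gaussian experiment.** Consider the loss
$$
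\mathbf 1\{y\in\Theta_n,\ |y-\theta|\le L\varepsilon\}\,\min\{r(\theta,w),8C_1e_y\}.
$$
It is at most $r(\theta,w)$ and at most $Ce(\theta,2L\varepsilon)$. By Lemmas 3.1 and C.1(a), replacing $\mathcal L_\theta(T,\widehat w)$ with $N_{n,\theta}\otimes\mathsf K$ changes its integrated expectation by $o(\varepsilon^2)$, uniformly over rules.

Substitute $\theta=y+\varepsilon u$. By uniform continuity and Lemma C.1(a), replacing $h(\theta)\phi_\theta(u)$ with $h(y)\phi_y(u)$ also costs $o(\varepsilon^2)$. Then (C.3) gives
$$
\mathcal V_n^H\ge\int_{\Theta_n}h(y)\min_wJ_y(w)\,dy-o(\varepsilon^2).\tag{C.4}
$$

For the base rule the truncation is inactive. If $|Z|\le L$ and $T\notin\Theta_n$, then $\theta$ is within $2L\varepsilon$ of $\partial\Theta$. By (A.8) and Lemma C.1(b), this event contributes $o(\varepsilon^2)$. The same calculation and (C.2) give
$$
\int\mathcal R_n(\delta_n^0,\theta)\,dH\le\int_{\Theta_n}h(y)J_y(w^\circ(y))\,dy+C\varepsilon^2/L+o(\varepsilon^2).\tag{C.5}
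$$

**Comparing the integrands.** Put $\Sigma_y=\int_{|u|\le L}uu^\top\phi_y(u)\,du=I_y^{-1}+O(1/L)$. Linear terms in $u$ integrate to zero, so uniformly in $y$ and $w$,
$$
n\big(J_y(w^\circ(y))-J_y(w)\big)=-nq_y\,r(y,w)+\tfrac12\operatorname{tr}\big[\Sigma_y\big(\nabla^2V(y,w)-\nabla^2V(y,w^\circ(y))\big)\big]+o(1).
$$
The maximum over $w$ lies in $[0,C]$. For a fixed interior $y$, maximizers therefore satisfy $r(y,w)\to0$, so their limit points lie in $\mathcal A(y)$. By the definition of $w^\circ$, the limit superior of the maximum is at most $C/L$.

By the reverse Fatou lemma, the integrals over $\Theta_n$ in (C.4) and (C.5) differ by at most $C\varepsilon^2/L+o(\varepsilon^2)$. Let $L\to\infty$. ∎

### C.3 Proof of Proposition 6.2

Write $k=k_n$. Let $x_1,\dots,x_J$ be a maximal $\varepsilon$-separated subset of $S_n(1/k)$. Comparing volumes gives $nv_nJ\varepsilon^p\le C\,\Xi_n(1/k)$. If $\chi_n(T)>0$, then $|T-x_j|\le2k^2\varepsilon$ for some $j$. The moment of order $p+3$ gives
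$$
\mathbb E_\theta\big[(1+|Z|)^2\mathbf 1\{|Z|\ge z\}\big]\le C(1+z_+)^{-p-1}\qquad(z\in\mathbb R).\tag{C.6}
$$
By (A.7), the integrated regret incurred in step 4 of the algorithm is at most
$$
C_H\,kv_n\,J\varepsilon^p\int_{\mathbb R^p}\big(1+(|u|-2k^2)_+\big)^{-p-1}du\le C_H\,k^{2p+1}v_nJ\varepsilon^p.
$$
The expected regret incurred in step 3 is at most that of the base rule. ∎

## Appendix D. The Compatibility Condition

### D.1 Parameters That Need No Correction

Call $x\in\operatorname{int}\Theta$ *benign* if $\overline{\mathcal R}_n(x+\varepsilon u_n)\le G_n+o(v_n)$ for every bounded sequence $u_n$. A benign point satisfies $\operatorname{dist}(x,S_n(\eta))/\varepsilon\to\infty$ for every $\eta>0$.

**Lemma D.1.** *Lebesgue-almost every interior point is benign.*

*Proof.* We use Alexandrov's theorem in its subgradient form (Villani, 2009, Theorem 14.25). At almost every $x$, the function $B$ has a second-order expansion with some Hessian $\mathsf H$, and
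$$
\nabla V(y,w)=\nabla B(x)+\mathsf H(y-x)+o(|y-x|)\quad\text{uniformly over }w\in\mathcal A(y).
$$
Take such an $x$ that is also a Lebesgue point of the bounded function $\mathsf Q(y)=\nabla^2V(y,w^\circ(y))$. Let $\theta=x+\varepsilon u_n$ and $y=\theta+\varepsilon z$. Uniformly for $|z|\le L$,
$$
n\,r(\theta,w^\circ(y))=\tfrac12z^\top(\mathsf H-\mathsf Q(y))z+o(1).
$$
The part of $n\overline{\mathcal R}_n(\theta)$ that comes from $|z|\le L$ thus converges to
$$
c_L(x)=\tfrac12\int_{|z|\le L}z^\top(\mathsf H-\mathsf Q(x))z\,\phi_x(z)\,dz\ge0.
$$

Taking $u_n=0$ and using $\alpha_n\to0$ gives $\liminf_nn\mathcal R_n(\delta_n^0,x)\ge c_L(x)$. Fatou's lemma and Proposition 6.1 then give
$$
\liminf_nn\mathcal V_n^{\rm mm}\ge\liminf_nn\mathcal V_n^H\ge\int c_L\,dH\qquad\text{for all }H\in\mathfrak H.
$$
Hence, for almost every $x$, we have $c_L(x)\le\liminf_nn\mathcal V_n^{\rm mm}$ for all integers $L$.

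By (A.7), the part of $\overline{\mathcal R}_n(\theta)$ that comes from $|z|>L$ is at most $Cv_n/L$. Thus $\overline{\mathcal R}_n(\theta)\le\mathcal V_n^{\rm mm}+Cv_n/L+o(v_n)$. Apply Theorem 5.3 and let $L\to\infty$. ∎

**Lemma D.2.** *If $v_n\ge c\varepsilon$ for all large $n$, then $\mu$-almost every interior point is benign.*

*Proof.* The set where the subdifferential of a convex function has dimension at least two is $\mathcal H^{p-1}$-null (Alberti et al., 1992). The derivative of a function of bounded variation gives no mass to $\mathcal H^{p-1}$-null sets (Ambrosio et al., 2000, Lemma 3.76). So for $\mu$-almost every $x$, there are $g_0,g_1$ with $B'_x(u)=\max\{g_0^\top u,g_1^\top u\}$. Put
$$d=g_1-g_0,\qquad\sigma^2=d^\top I_x^{-1}d,\qquad\kappa=\max_{a\ge0}a\Phi(-a).$$

Pass to a subsequence with $u_n\to u$. Fix $z$, and let $y_n=x+\varepsilon(u_n+z)$ and $w_n=w^\circ(y_n)$. By (C.1), locally uniformly in $u'$,
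$$
0\le r(x+\varepsilon u',w_n)/\varepsilon=B'_x(u')-B'_x(u+z)-\nabla V(y_n,w_n)^\top(u'-u-z)+o(1).
$$
Every limit point of $\nabla V(y_n,w_n)$ is therefore a subgradient of $B'_x$ at $u+z$. For almost every $z$ this subgradient is unique, and
$$
r(x+\varepsilon u_n,w_n)/\varepsilon\to|d^\top u|\,\mathbf 1\{(d^\top u)(d^\top(u+z))<0\}.
$$
Dominated convergence applies by (A.7). Hence $\overline{\mathcal R}_n(x+\varepsilon u_n)/\varepsilon$ tends to zero if $d=0$, which settles that case. If $d\ne0$, it tends to $|d^\top u|\,\Phi(-|d^\top u|/\sigma)\le\kappa\sigma$.

For $d\neq0$, let $a$ attain $\kappa$ and put $u^*=aI_x^{-1}d/\sigma$. By (A.5) and (C.1), uniformly in $w$,
$$
r(x+\varepsilon u^*,w)+r(x-\varepsilon u^*,w)\ge\varepsilon(a\sigma-o(1)).
$$
The integral of the smaller of the two densities of $N_{n,x\pm\varepsilon u^*}$ tends to $2\Phi(-a)$. Averaging over these two parameters gives $G_n\ge\varepsilon(\kappa\sigma-o(1))$. Since $v_n\ge c\varepsilon$, the point $x$ is benign. ∎

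**Lemma D.3.** *Fix $\eta>0$. There are $L$ and $C_\eta$ such that $v_n\le C_\eta e(\theta,L\varepsilon)$ for all $\theta\in S_n(\eta)$. For each fixed $M$, an $\varepsilon$-separated subset of $S_n(\eta)$ has $o(\varepsilon^{2-p}/v_n)$ points within $M\varepsilon$ of $\partial\Theta$.*

*Proof.* On $S_n(\eta)$ we have $\overline{\mathcal R}_n>\eta v_n$. By (A.7), observations with $|y-\theta|>L\varepsilon/3$ contribute at most $\eta v_n/2$ when $L$ is large. Applying (A.8) to the remaining observations proves the first claim.

For the points $x_j$ in the second claim, the sets $\Theta\cap\mathbb B(x_j,\varepsilon/3)$ are disjoint and have volume at least $c\varepsilon^p$. Put $\rho=(L+M+1)\varepsilon$. These sets lie within $\rho$ of the boundary, and $e(\cdot,\rho)\ge v_n/C_\eta$ on them. Apply Lemma C.1(b). ∎

### D.2 Proof of Theorem 6.5

Suppose that $B$ is not differentiable at an interior point $x$. Then $B'_x(u)+B'_x(-u)>0$ for some unit vector $u$, and (A.5) gives $e(x,\varepsilon)\ge c\varepsilon$. With Proposition 3.3, this proves the second sentence of (i).

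In case (i), Proposition 3.3 and Lemma D.2 show that $\mu$-almost every interior point is benign. In case (ii), $\mu$ is absolutely continuous on the interior, and Lemma D.1 gives the same conclusion.

Fix $\eta$, and let $x_1,\dots,x_J$ be a maximal $\varepsilon$-separated subset of $S_n(\eta)$. Then $\Xi_n(\eta)\le Cv_n\varepsilon^{p-2}J$. Take $L$ from Lemma D.3. The points within $(2L+1)\varepsilon$ of the boundary contribute $o(1)$ to this bound. For each remaining point, Lemmas D.3 and C.1(a) give
$$v_n\varepsilon^{p-2}\le C_\eta\,\mu(\mathbb B(x_j,2L\varepsilon)).$$
These balls lie in the interior and have bounded overlap. After enlarging $C_\eta$, we obtain
$$
\Xi_n(\eta)\le C_\eta\,\mu\{x\in\operatorname{int}\Theta:\operatorname{dist}(x,S_n(\eta))\le2L\varepsilon\}+o(1).
$$
The right side tends to zero by dominated convergence. ∎

### D.3 Proof of Proposition 6.3

Let $\delta_n$ be the given rules, with output $\widehat w$, and let $h>0$ be the prior density. Suppose that $\Xi_n(\eta)\ge c$ along a subsequence. We work along this subsequence and pass to further ones without relabeling.

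By Lemma D.1 and dominated convergence, $\operatorname{Leb}\{x:\operatorname{dist}(x,S_n(\eta))\le\varepsilon\}\to0$. Hence $nv_n\to\infty$.

**A point where the rule is locally Bayes.** Define a finite signed measure on $\mathbb R^p$ by
$$
\lambda_n(E)=\int\mathbb E_\theta\big[\mathbf 1\{T\in E\}\big(r(\theta,\widehat w)-r(\theta,b_n(T))\big)\big]h(\theta)\,d\theta.
$$
This is the reduction in integrated regret from replacing $\widehat w$ with $b_n(T)$ on $\{T\in E\}$. Bayes optimality implies that the positive part $\lambda_n^+$ has total mass $o(\varepsilon^2)$.

A maximal $\varepsilon$-separated subset of $S_n(\eta)$ has at least $c\varepsilon^{2-p}/v_n$ points. Choose $M_n\to\infty$ so slowly that $M_n^p\lambda_n^+(\mathbb R^p)=o(\varepsilon^2)$ and at least half of these points are farther than $M_n\varepsilon$ from $\partial\Theta$. Lemma D.3 makes this possible.

The balls of radius $M_n\varepsilon$ about these points overlap at most $CM_n^p$ times. One of the points, $x_n\in S_n(\eta)$, therefore satisfies
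$$
\mathbb B(x_n,M_n\varepsilon)\subset\Theta,\qquad\lambda_n^+(\mathbb B(x_n,M_n\varepsilon))=o(v_n\varepsilon^p).\tag{D.1}
$$
We may assume that $x_n\to x\in\Theta$.

**The limiting problem.** Put $f_n(u)=r(x_n+\varepsilon u,w^\circ(x_n))/v_n$. By (A.7), $0\le f_n(u)\le C(1+|u|)^2$ for $|u|\le M_n$. The function $f_n(u)+\Lambda|u|^2/(nv_n)$ is convex. Along a subsequence, $f_n$ therefore converges locally uniformly to a convex function $f$ of at most quadratic growth.

Let $\ell_{n,w}$ be the first-order Taylor polynomial at zero of
$$u\mapsto\big[V(x_n+\varepsilon u,w)-V(x_n+\varepsilon u,w^\circ(x_n))\big]/v_n.$$
Then, uniformly in $w$,
$$
r(x_n+\varepsilon u,w)/v_n=f_n(u)-\ell_{n,w}(u)+O\big(|u|^2/(nv_n)\big).\tag{D.2}
$$

Let $Y_n=(T-x_n)/\varepsilon$. Both $\delta_n$ and $\delta_n^0$ have worst-case expected regret $O(v_n)$. By the proof of Lemma B.1, the variables $D_n(x_n,\widehat w)/v_n$ and $D_n(x_n,b_n(T))/v_n$ are tight under the parameter $x_n$. By (D.2), so are the coefficients of the corresponding affine functions. Along a subsequence, under $x_n$,
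$$
(Y_n,\ \ell_{n,\widehat w},\ \ell_{n,b_n(T)})\rightsquigarrow(Y,\ell,\ell^0).
$$
By (A.1) and Le Cam's third lemma, the triple also converges under $x_n+\varepsilon u$ for each fixed $u$. In that limit $Y\sim N(u,I_x^{-1})$, and the conditional law of $(\ell,\ell^0)$ given $Y$ does not depend on $u$.

Nonnegativity of regret gives $\ell\le f$ and $\ell^0\le f$ almost surely. Since $b_n(T)\in\mathcal A(T)$ with probability tending to one, we also have $\ell^0(Y)=f(Y)$.

**The two limiting decisions coincide.** Fix $L$, and substitute $\theta=x_n+\varepsilon u$ in $\lambda_n(\mathbb B(x_n,L\varepsilon))/(v_n\varepsilon^p)$. Apply Fatou's lemma to the term with $\widehat w$. Apply dominated convergence to the term with $b_n(T)$; by (A.7) and (C.6), its integrand is at most $C(1+(|u|-L)_+)^{-p-1}$. With (D.1), we obtain
$$
\begin{aligned}
0&\ge h(x)\int_{|y|\le L}\mathbb E\Big[\int\big(\ell^0(u)-\ell(u)\big)\phi_x(y-u)\,du\ \Big|\ Y=y\Big]dy\\
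&=h(x)\int_{|y|\le L}\mathbb E\big[f(y)-\ell(y)\mid Y=y\big]\,dy.
\end{aligned}
$$
The order of integration was exchanged by Tonelli's theorem, separately for the nonnegative functions $f-\ell$ and $f-\ell^0$. The second has a finite integral.

Since $h(x)>0$ and $L$ is arbitrary, $\ell(Y)=f(Y)$ almost surely. A convex function is differentiable almost everywhere, so $\ell$ and $\ell^0$ both equal the tangent plane of $f$ at $Y$.

Now evaluate the two rules at $x_n$. Fatou's lemma, and the uniform integrability supplied by (A.7), give
$$
\liminf_n\frac{\mathcal R_n(\delta_n,x_n)}{v_n}\ge\mathbb E[f(0)-\ell^0(0)]=\lim_n\frac{\mathcal R_n(\delta_n^0,x_n)}{v_n}.
$$
Since $x_n\in S_n(\eta)$, (B.1) and Theorem 5.3 yield $\mathcal R_n(\delta_n,x_n)\ge\mathcal V_n^{\rm mm}+(\eta-o(1))v_n$. This contradicts minimax optimality. ∎

## Appendix E. Portfolio Restrictions

### E.1 Proof of Corollary 7.1

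By Theorem 6.4, it suffices to verify $(\ast)$. By Theorem 6.5(i), we may assume that $B$ is continuously differentiable on $\operatorname{int}\Theta$. We verify Theorem 6.5(ii) on an arbitrary closed ball in the interior.

(a) Let $w_m(\theta)$ be the optimizer in class $m$. For $\theta,\theta'$ in the ball, write $w=w_m(\theta)$ and $w'=w_m(\theta')$. Strong concavity and the Lipschitz condition give
$$
c|w-w'|^2\le[V(\theta,w)-V(\theta,w')]-[V(\theta',w)-V(\theta',w')]\le C|\theta-\theta'|\,|w-w'|.
$$
So $w_m$ and $g_m(\theta)=\nabla V(\theta,w_m(\theta))$ are Lipschitz.

By (C.1), $\nabla B(\theta)=g_m(\theta)$ for every class $m$ that is optimal at $\theta$. There are finitely many classes, so a class that is optimal at a point sufficiently close to $\theta$ is also optimal at $\theta$. Hence $|\nabla B(\theta')-\nabla B(\theta)|\le C|\theta'-\theta|$ for all $\theta'$ near $\theta$, with $C$ independent of $\theta$. It follows that $\nabla B$ is Lipschitz on the ball.

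(b) On the ball, $B$ is definable in the o-minimal structure of restricted analytic functions. By cell decomposition (van den Dries and Miller, 1996), it is $C^2$ outside a finite union of submanifolds of dimension less than $p$. The singular part of its Hessian is thus carried by a set of $\sigma$-finite $\mathcal H^{p-1}$-measure.

The derivative of a continuous function of bounded variation gives no mass to such a set (Ambrosio et al., 2000, Proposition 3.92). Applied to $\nabla B$, this shows that the singular part is zero. ∎

### E.2 Proof of Theorem 7.2

**A family of feasible sets.** In this model, $V(\theta,w)=U(x_0)+a_0(w)+\theta a_1(w)$, where
$$
a_0(w)=\frac{U(x_0+w_1)+U(x_0+w_2)}2-U(x_0),\qquad a_1(w)=\frac{U(x_0+w_1)-U(x_0+w_2)}2.
$$
The map $w\mapsto(a_0,a_1)$ is a homeomorphism between neighborhoods of zero, and it is linear if $U$ is linear. Multiplying $U$ by a positive constant affects neither notion of optimality. We may therefore assume that the image contains $[-1,1]^2$.

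For an atomless probability measure $\nu$ on $[-b/2,b/2]$, let $\mathcal W$ be the preimage of the compact convex set
$$
\Big\{\Big(-\int s\,\psi(s)\,\nu(ds),\ \int\psi\,d\nu\Big):\ \psi\text{ measurable},\ 0\le\psi\le1\Big\}.
$$
The portfolio indexed by $\psi$ has expected utility $U(x_0)+\int(\theta-s)\psi(s)\,\nu(ds)$ and regret
$$
\int|\theta-s|\,\big|\psi(s)-\mathbf 1\{s<\theta\}\big|\,\nu(ds).\tag{E.1}
$$
The oracle portfolio is unique, and $B''=\nu$ on $\Theta$. For large $n$ and every $y$, the portfolio $b_n(y)$ corresponds to $\psi(s)=\mathbf 1\{s<y\}$.

If $\nu$ has density proportional to $|s|^{\beta-2}$ with $1<\beta<2$, then (E.1) and (A.5) give $v_n\asymp n^{-\beta/2}$, and Theorem 6.5(ii) applies. These are the intermediate rates mentioned in Section 7.2. For the counterexample we use a singular $\nu$.

**A comparison of three portfolios.** For $a,t,\sigma>0$, define the even function
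$$
\varrho_{t,\sigma}(u)=\sum_{\zeta=\pm1}\Big[(u-\zeta a)_+\,\Phi\Big(\frac{\zeta t-u}\sigma\Big)+(\zeta a-u)_+\,\Phi\Big(\frac{u-\zeta t}\sigma\Big)\Big].
$$
This is the expected regret when the oracle changes its decision at $\pm a$, the rule changes its decision at $\pm t$, and the observation is $N(u,\sigma^2)$. The plug-in rule has $t=a$. We show that it is not minimax when $a$ is small.

Let $\Psi(u)=|u|\Phi(-|u|)$. For $u\ge1$, Mills' inequality gives $\Psi'(u)=\Phi(-u)-u\phi(u)<0$. So all maximizers of $\Psi$ satisfy $0<|u|<1$. As $a\to0$, the function $\varrho_{a,1}(u)=\Psi(u-a)+\Psi(u+a)$ tends uniformly to $2\Psi(u)$. Fix $a$ so small that all maximizers of $\varrho_{a,1}$ satisfy $a<|u|<1-a$.

Since $z\phi(z)$ is increasing on $[0,1]$, for $a<u<1-a$ we have
$$
\partial_t\varrho_{t,1}(u)\big|_{t=a}=(u-a)\phi(u-a)-(u+a)\phi(u+a)<0.
$$
Thus a small increase in $t$ lowers $\varrho_{t,1}$ on a compact neighborhood of the maximizers. Outside that neighborhood, $\varrho_{t,1}$ stays below the old maximum, because it depends continuously on $t$ in the supremum norm.

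Hence there are $t>a$, $u_0$, and $\gamma>0$ with $\varrho_{a,1}(u_0)\ge\max_u\varrho_{t,1}(u)+3\gamma$. The dependence on $\sigma$ is also continuous in the supremum norm. We can therefore choose $b$ so small that
$$
\varrho_{a,\sigma}(u_0)\ge\max_u\varrho_{t,\sigma'}(u)+\gamma\qquad\text{for all }\sigma,\sigma'\in[\sqrt{1-b^2},1].\tag{E.2}
$$

**Repeating the comparison at infinitely many scales.** Let $d_i=a/(i+i_0)!$, where $i_0\ge3$ is so large that $\sum_{i\ge1}d_i\le b/2$. Let $\nu$ be the law of $s=\sum_{i\ge1}\zeta_id_i$, for independent uniform signs $\zeta_i$. The signs are determined by $s$, and $\nu$ has no atoms.

Consider the sample sizes $n=((j+i_0)!)^2$ as $j\to\infty$, so that $d_j=a\varepsilon$. Uniformly on the support of $\nu$,
$$
s=m+\zeta_ja\varepsilon+o(\varepsilon),\qquad m=\sum_{i<j}\zeta_id_i.
$$
The center $m$ takes $2^{j-1}$ values, separated by at least $d_{j-1}=(j+i_0)a\varepsilon$. Each pair $(m,\zeta_j)$ has mass $2^{-j}$.

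Let $m_\theta$ be the center nearest to $\theta$, and let $\sigma_\theta=\sqrt{1-\theta^2}$. Consider the rule $\psi(s)=\mathbf 1\{y>m+\zeta_jt\varepsilon\}$. By (E.1), its Gaussian expected regret is, uniformly over $\Theta$,
$$
2^{-j}\varepsilon\,\big\{\varrho_{t,\sigma_\theta}\big((\theta-m_\theta)/\varepsilon\big)+o(1)\big\}.
$$
The other centers are absorbed in the $o(1)$ term, because their contributions have Gaussian tails and their spacing divided by $\varepsilon$ diverges. The same formula with $a$ in place of $t$ gives $\overline{\mathcal R}_n(\theta)$.

It follows that $G_n\le C2^{-j}\varepsilon$. By (E.2), every center $m$ also satisfies
$$
\overline{\mathcal R}_n(m+\varepsilon u_0)\ge G_n+2^{-j}\varepsilon(\gamma-o(1)).\tag{E.3}
$$
Since $\varepsilon=o(2^{-j})$, Proposition 3.3 and Theorem 5.3 give $v_n\le C2^{-j}\varepsilon$. Conversely, (E.3) and (A.7) give $v_n\ge c2^{-j}\varepsilon$.

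For a small fixed $\eta$, the set $S_n(\eta)$ therefore contains all $2^{j-1}$ points $m+\varepsilon u_0$. Their $\varepsilon$-neighborhoods are disjoint for large $j$, so
$$
\Xi_n(\eta)\ge\varepsilon^{-2}\cdot c2^{-j}\varepsilon\cdot2^{j-1}\cdot2\varepsilon=c.
$$
Condition $(\ast)$ fails, and Proposition 6.3 completes the proof. ∎
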